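# Information-Theoretic Bounds on the Gap Between Forecasting and Attaining Optimal Performance

Claude

*Autonomous unpublished manuscript*

**Abstract—** A system with limited resources raises two questions: how well can the best allocation perform, and which allocation achieves this? Lam, Geng, and Li proposed answering the first before spending effort on the second. We bound the data that this can save, in terms of the number $\ell$ of bits in one observed state. We consider finite systems with rewards in $[0,1]$, independent trial runs, and guarantees valid for every state distribution. For every $k$, if $n$ runs forecast the optimal performance with mean error $\varepsilon$, then $O_k((n/\varepsilon)^{6k}\ell^{2/(k+1)})$ runs yield an allocation with expected regret at most $6(k!)^2\varepsilon$. Conversely, for every $j$ we construct systems that can be forecast with error $1/(2j+2)+\delta$ from $O(\delta^{-5})$ runs, although any fixed regret below one requires $\ell^{1/(2j-1)-o(1)}$ runs. Consequently, $\ell^{o(1)}$ runs suffice to forecast at every accuracy if and only if $\ell^{o(1)}$ runs suffice to optimize at every accuracy. When the forecasting cost is bounded at every accuracy, the optimization cost can reach a growth rate $g(\ell)$ if and only if $g(\ell)=\ell^{o(1)}$.

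## I. Introduction

A cache must choose its pages, and a base station its clients, before the next requests or channel states are known. Finding a good allocation may take many trial runs of the system. It is therefore attractive to forecast the performance of the best allocation first, and to look for that allocation only if the forecast is satisfactory. This is the program of Lam, Geng, and Li [1]. Following [2] and [3], they bound the optimal performance in terms of entropy and suggest estimating the entropy from trial runs. The program saves data only if forecasting is easier than design. In this paper, we ask how much easier it can be when every forecasting method is allowed.

The question has been studied for particular statistical problems. Estimating a property of a distribution can save a logarithmic factor over the empirical estimator [4], [5]. The accuracy of the best predictor can be estimated with much less labeled data than learning requires, under assumptions on the distribution [6] or with label queries [7]. For binary classification, sample-based testing and refutation are closely tied to learning [8], [9]. Those reductions use the freedom to change labels. A general allocation problem has no labels, and it can be learnable even when uniform convergence fails [10].

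Entropy gives a general approach. Conditioning on past observations makes the next ones nearly independent [11], [12]. This costs a factor proportional to the entropy of an observation, and a similar factor appears in the reduction of [13]. For states of $\ell$ bits the factor is $\ell$, which is as large as the whole cost of design in many systems. Our contributions are: 1) a reduction from design to forecasting in which the factor $\ell$ is replaced by an arbitrarily small power of $\ell$, at the price of a constant factor in accuracy and a polynomial in the forecasting cost and inverse accuracy, both depending on that power; 2) explicit systems showing that a positive power is necessary at every fixed accuracy; 3) the exact range of growth rates of the design cost when the forecasting cost is bounded at every accuracy; and 4) two sharp thresholds, at which the permitted regret is twice and four times the forecast error. All bounds count trial runs and make no claim about computation time.

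The lower bound is motivated by the complexes without induced four-cycles of [14], [15], which were used in [16] to separate two dimensions in multiclass learning. Those constructions do not supply states of polynomial length. We instead eliminate four-cycles one layer at a time, using the parity contradiction behind Bell's inequality [17], [18]. Section II gives the model, and Section III develops the information-theoretic tools. Section IV contains the main results, Section V gives applications, and Section VI concludes. All proofs are in the Appendix.

## II. System Model

A *system* consists of a finite set $\mathcal X$ of states, a finite set $\mathcal B$ of allowed allocations, and a known reward $f:\mathcal B\times\mathcal X\to[0,1]$. It has *length* $\ell\ge1$ if $|\mathcal X|\le2^\ell$. When the state has distribution $P$, the optimal performance is

$$\psi(P)=\max_{B\in\mathcal B}\ \mathbb E_P f(B,X).$$

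The optimal merit probability of [1] is the case in which $B$ is a set of $M$ objects and $f$ indicates that the requested objects lie in $B$. The function $\psi$ is convex and is $1$-Lipschitz in total variation.

The distribution $P$ is unknown. A *trial run* reveals one independent state drawn from $P$.

**Definition 1 (Forecasting cost).** $F(\varepsilon)$ is the least $n$ for which some function $\hat\psi:\mathcal X^n\to[0,1]$ satisfies $\mathbb E|\hat\psi-\psi(P)|\le\varepsilon$ for every $P$.

**Definition 2 (Design cost).** $D(r)$ is the least $t$ for which some randomized rule maps $t$ runs to an allocation with expected reward at least $\psi(P)-r$ for every $P$. We call $r$ the *regret*.

One can always design an allocation and test it on fresh runs. Hence

$$F(r+\delta)\le D(r)+\lceil\delta^{-2}\rceil. \tag{1}$$

Our subject is the reverse direction.

**Definition 3 (Gap exponent).** Let $D^*(n,\ell)$ be the largest value of $\max\{1,D(r)\}$ among systems of length $\ell$ with $F(\varepsilon)\le n$. Put

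$$\alpha(\varepsilon,r)=\sup_n\ \limsup_{\ell\to\infty}\frac{\log D^*(n,\ell)}{\log\ell}.$$

## III. Side Information of Low Rate

In this section, we show that a forecastable system can be optimized using side information that reveals little about the next state. We then give a way to reduce what it reveals.

### A. Preliminaries

Information is measured in nats. We write $X^t=(X_1,\dots,X_t)$, and $\hat P_m$ for the empirical distribution of $m$ independent draws from $P$. For finite-valued random variables, let

$$\Psi(X|Y)=\mathbb E\,\psi(P_{X|Y}).$$

This is the best expected reward of an allocation chosen from $Y$. Convexity and Pinsker's inequality give

$$\Psi(X|Y)\le\Psi(X|Y,Z)\le\Psi(X|Y)+\sqrt{I(Z;X|Y)}. \tag{2}$$

A *source* is a finite-valued parameter $\Theta$ together with runs $X_1,X_2,\dots$ that are independent and identically distributed given $\Theta$. Its *information* is $I(\Theta;X_1)$, which is at most $H(X_1)\le\ell$. Put

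$$\Psi_t=\Psi(X_{t+1}|X^t),\qquad \Psi_\infty=\Psi(X_1|\Theta).$$

By (2) and exchangeability, $\Psi_t$ is nondecreasing.

Convexity gives $\mathbb E\psi(\hat P_m)\ge\psi(P)$. We call a system *$(m,\eta)$-stable* if

$$\mathbb E\psi(\hat P_m)\le\psi(P)+\eta\quad\text{for every }P. \tag{3}$$

**Lemma 1.**

(a) If $F(\varepsilon)\le n$ and $m\ge n^2/\delta$, the system is $(m,2\varepsilon+\delta)$-stable.

(b) If $\Psi_t\ge\Psi_\infty-r$ for every source, then $D(r)\le t$.

For the rest of this section, the system is $(m,\eta)$-stable. The next lemma is the conditioning argument of [11], [12].

**Lemma 2.** Let $\hat X^m$ be the empirical distribution of the first $m$ runs of a source. For every integer $J\ge1$,

$$\Psi_{(J-1)m}\ge\mathbb E\psi(\hat X^m)-\eta-\sqrt{m\,I(\Theta;X_1)/J}.$$

### B. Constructing a Hint

**Definition 4 (Hint).** A hint is a triple $(Z,t,T)$ with $t<T$, where $Z$ is finite-valued and $X_{t+1},\dots,X_T$ are exchangeable given $(Z,X^t)$. Its *law* is the random distribution $Q=P_{X_{t+1}|Z,X^t}$. Its *value* is $\mathbb E\psi(Q)$, and its *rate* is $I(Z;X_{t+1}|X^t)$.

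A hint may depend on future runs, so a designer cannot use it. By (2), however, every hint satisfies

$$\Psi_t\ge\text{value}-\sqrt{\text{rate}}. \tag{4}$$

The following lemma is the main use of stability.

**Lemma 3.** Consider a source with information at most $I$. For positive integers $R$, $q$, and $w\ge2Rm$, there is a hint with

$$t+qw<T\le R(q+1)w$$

whose rate is at most $2RmI/w$ and whose law satisfies

$$\mathbb E\psi(\hat Q_m)\ge\Psi_\infty-\eta-m^2/R.$$

In particular, its value is at least $\Psi_\infty-2\eta-m^2/R$.

### C. Reducing the Rate

Given a hint, draw $U=(U_1,\dots,U_u)$ independently from its law $Q$, using fresh randomness. We call these *simulated runs*.

Conditionally on $X^t=s$, the variables $U_1,\dots,U_u,X_{t+1}$ are the first $u+1$ runs of a source with parameter $Z$. We call it the *simulated source*. Its information, averaged over $s$, equals the rate of the hint. Any bound already proved for sources can therefore be applied to it.

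**Lemma 4.** If $(Z,t,T)$ has rate at most $y$ and $t+w\le T$, then there is $t'\in[t,t+w)$ such that $(U,t',T)$ is a hint with rate at most $uy/w$ and value at least $\Psi(X_{t+1}|U,X^t)$.

## IV. Performance Analysis

### A. Upper Bound

Lemma 3 produces a simulated source with less information than the original one. We solve this smaller problem by induction and use Lemma 4 repeatedly to transfer the solution back.

**Theorem 1.** For every integer $k\ge1$ there is a constant $C_k$ with the following property. Suppose a system of length $\ell$ has $F(\varepsilon)\le n$, where $n\ge1$ and $0<\varepsilon\le1$. With $r=6(k!)^2\varepsilon$,

$$D(r)\le C_k\,(n/\varepsilon)^{6k}\,\ell^{2/(k+1)}.$$

Moreover, every source satisfies $\Psi_t\ge\Psi_\infty-r$ whenever

$$t\ge C_k\,(n/\varepsilon)^{6k}\max\{1,H(X_1)\}^{2/(k+1)}.$$

The second statement addresses the question in [1] of whether to collect more information. After this many runs, even complete knowledge of the distribution improves the expected performance by at most $r$.

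### B. Lower Bound

**Theorem 2.** There is an absolute constant $C$ with the following property. For every integer $j\ge1$ and every $r\in(0,1)$, there are systems of every sufficiently large length $\ell$ such that

$$F\Big(\frac1{2j+2}+\delta\Big)\le C\delta^{-5}\quad\text{for all }\delta\in(0,1),$$

while

$$D(r)\ge\ell^{1/(2j-1)-o(1)}.$$

Here $o(1)$ refers to $\ell\to\infty$ with $j$ and $r$ fixed.

We now describe these systems. A state resembles one participant's view of a private protocol, as in [19]. Views can be checked against each other, but they reveal nothing about the secret of an absent participant.

There are $N$ users, and each state $x$ belongs to one user. For each layer $l=0,\dots,j$, the state determines a partial assignment $x_l$ of bits to a set $\Omega_l$ of coordinates. Each coordinate has a *color* and one or two *owners*. A state assigns bits only to coordinates that its user owns. Two states *clash* at a coordinate if they assign it opposite bits.

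Fix an integer $b\ge1$. Layer $0$ has one color, and each user is the sole owner of $b$ coordinates. A state assigns an arbitrary $b$-bit word to the coordinates of its user. We pass from layer $l$ to layer $l+1$ in three steps. Every permitted sequence of choices defines a state.

*1) Squares.* For each ordered pair $(p,p')$ of coordinates of the same color, including $p=p'$, create a square with cells $(\sigma,\sigma')\in\{0,1\}^2$.

- If $x_l(p)=\sigma$, the state chooses a bit $\xi$. Its *row entries* are $\xi$ in both cells of row $\sigma$.
- If $x_l(p')=\sigma'$, the state chooses a bit $\xi'$. Its *column entries* are $\xi'\oplus\sigma\sigma'$ in the cells $(\sigma,\sigma')$, for $\sigma=0,1$.

Thus every row has even parity, and column $\sigma'$ has parity $\sigma'$.

*2) Encoding.* We spread each disagreement by low-degree extension, as in [20]. Let $\Gamma_{ii'}$ be the set of cells in squares $(p,p')$ such that user $i$ owns $p$ and user $i'$ owns $p'$. Put

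$$\Gamma=\max_{i,i'}|\Gamma_{ii'}|,\qquad v=\lceil\sqrt{\ln\Gamma}\,\rceil,\qquad h=\lceil\Gamma^{1/v}\rceil.$$

Choose a prime field $\mathbb F$ with $4vh\le|\mathbb F|\le8vh$. Identify each $\Gamma_{ii'}$ with a subset of the grid $\{1,\dots,h\}^v\subset\mathbb F^v$. Identify each function on the grid with its interpolating polynomial of degree below $h$ in each variable.

For a state $x$ of user $i$, let $\rho^c_{x,i'}$ be the indicator of the cells of $\Gamma_{ii'}$ in which $x$ has row entry $c$. For a state $y$ of user $i'$, let $\kappa^c_{y,i}$ be the indicator of the cells of $\Gamma_{ii'}$ in which $y$ has column entry $c$.

Let $\mathcal N$ be the space of polynomials of total degree at most $2vh$ that vanish on the grid. Every state $x$ chooses *masks* $\mu_{x,i'},\nu_{x,i'}\in\mathcal N$ for every user $i'$. For $x$ of user $i$ and $y$ of user $i'$, define

$$W_{xy}=\rho^0_{x,i'}\kappa^1_{y,i}+\rho^1_{x,i'}\kappa^0_{y,i}+\mu_{x,i'}+\nu_{y,i}. \tag{5}$$

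Only choices with $W_{xx}=0$ are permitted.

*3) New coordinates.* The coordinates of layer $l+1$ are the tuples $(i,i',z,a,a')$ with $z\in\mathbb F^v$, $a,a'\in\mathbb F^3$, and

$$a_1a'_1+a_2a'_2+a_3+a'_3\ne0.$$

Such a coordinate has color $z$ and owners $i,i'$.

- A state $x$ of user $i$ assigns it $0$ if $(\rho^0_{x,i'},\rho^1_{x,i'},\mu_{x,i'})(z)=a$.
- A state $y$ of user $i'$ assigns it $1$ if $(\kappa^1_{y,i},\kappa^0_{y,i},\nu_{y,i})(z)=a'$.

Since $W_{xx}=0$, no state assigns both bits.

An allocation is a tuple $(B_0,\dots,B_j)$ with $B_l\in\{0,1\}^{\Omega_l}$. Its reward at $x$ is the fraction of layers $l$ in which $B_l$ extends $x_l$. Let $\omega_l(P)$ be the largest probability of a set of states with no clash in layer $l$. Pairwise consistent partial assignments have a common extension, so

$$\psi(P)=\frac1{j+1}\sum_{l=0}^j\omega_l(P). \tag{6}$$

**Lemma 5.** For fixed $j\ge1$ and $b$, the construction has the following properties.

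(a) Two states that clash in a layer do so in at least half of its colors.

(b) Let $l<j$. If the pairs $\{x,x'\}$ and $\{y,y'\}$ both clash in the same color of layer $l$, then a state from the first pair clashes with a state from the second in layer $l+1$. In particular, states that clash in layer $l$ also clash in layer $l+1$.

(c) $\log_2|\mathcal X|\le N^{2j-1+o(1)}$.

(d) There are random states $x^{(1)},\dots,x^{(N)}$, one per user, that never clash. Their layer-$0$ words are independent and uniform. For every set $E$ of users, the states of $E$ are jointly independent of the words of the other users.

By (b), consistency of a sample in one layer certifies near-consistency of the whole distribution in the preceding layer.

**Lemma 6.** There is an absolute constant $C'$ such that, for all $P$, $n\ge1$, and $l<j$,

$$\omega_{l+1}(P)\le\mathbb E\,\omega_{l+1}(\hat P_n)\le\omega_l(P)+C'n^{-1/5}.$$

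The errors in Lemma 6 telescope in (6), which makes forecasting easy. Lemma 5(d) makes design hard.

### C. The Size of the Gap

**Theorem 3.** Let $\varepsilon>0$ and $0<r<1$, and let $j,k$ be positive integers.

| Condition | Gap exponent |
|---|---|
| $r<2\varepsilon$ | $\alpha=\infty$ |
| $2\varepsilon<r<4\varepsilon$ | $\alpha=1$ |
| $r>4\varepsilon$ | $\alpha\le2/3$ |
| $r<(2j+2)\varepsilon$ | $\alpha\ge1/(2j-1)$ |
| $r\ge6(k!)^2\varepsilon$ | $\alpha\le2/(k+1)$ |

In particular, $\alpha(\varepsilon,r)$ is always positive, and it tends to zero as $r/\varepsilon\to\infty$.

A *family* contains one system of each length $\ell$, with costs $F_\ell$ and $D_\ell$.

**Theorem 4.**

(a) A family satisfies $F_\ell(\varepsilon)\le\ell^{o(1)}$ for every $\varepsilon>0$ if and only if it satisfies $D_\ell(r)\le\ell^{o(1)}$ for every $r>0$.

(b) Let $0<r<1$ and $g(\ell)\ge1$. There is a family with $\sup_\ell F_\ell(\varepsilon)<\infty$ for every $\varepsilon>0$ and $D_\ell(r)\ge g(\ell)$ for all large $\ell$ if and only if $g(\ell)=\ell^{o(1)}$.

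Polynomial lower bounds for design also transfer to forecasting.

**Corollary 1.** Let $0<d\le1$ and $r>0$. There are $\varepsilon,c>0$, depending only on $d$ and $r$, such that every system of sufficiently large length $\ell$ with $D(r)\ge\ell^d$ has $F(\varepsilon)\ge c\,\ell^{d^2/48}$.

## V. Applications

### A. Cache System with Requests for Multiple Pages

The systems of Theorem 2 are direct-mapped caches. Each coordinate is a slot for which two pages compete, and an allocation places one page in each slot. A state is a batch of $j+1$ requests, each asking for the pages named by one partial assignment. The reward is the fraction of requests served entirely from the cache.

For any prescribed accuracy, Theorem 2 gives a catalog of batches on which the optimal hit rate can be forecast under every demand distribution, from a number of batches independent of $N$. Filling the cache nearly optimally can require $\Omega(N)$ batches, although each batch has a description of length polynomial in $N$.

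### B. Opportunistic Scheduling

Consider $N$ clients whose channels are good or bad. The channels may be arbitrarily dependent within a time slot, and slots are independent and identically distributed. Then $\ell=N$, whatever the allowed selections and the performance requirement may be.

If $N^{o(1)}$ observed slots suffice to forecast the optimal merit probability at every accuracy and for every channel distribution, Theorem 4 shows that $N^{o(1)}$ slots also suffice to select clients nearly optimally. By Corollary 1, if selection needs polynomially many slots, so does a sufficiently accurate forecast, whether it is based on entropy or on any other statistic.

## VI. Conclusion

We have compared the data needed to forecast optimal performance with the data needed to attain it, for finite systems with bounded rewards and unrestricted state distributions. At any one accuracy, forecasting can have constant cost while design has cost polynomial in the state length. If forecasting has bounded cost at every accuracy, design has subpolynomial cost, and no smaller general bound is possible. We have not determined the exact value of $\alpha(\varepsilon,r)$ for $r\ge4\varepsilon$ or at $r=2\varepsilon$. We also do not know whether the power of $n$ in Theorem 1 can be made independent of $k$.

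## Appendix: Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

(a) Let $\varphi(P)$ be the mean output of the forecaster under $P$, so that $|\varphi-\psi|\le\varepsilon$. Draw $n$ times with replacement from $m$ runs. With probability at least $1-n^2/m$ the chosen indices are distinct, and then the draws are independent with law $P$. Hence $\mathbb E\varphi(\hat P_m)\le\varphi(P)+\delta$, which gives (3).

(b) Randomized rules on $t$ runs form a compact convex set. Expected regret is continuous and affine in the rule, and affine in a finitely supported prior on $P$. The best rule for a given prior has regret $\Psi_\infty-\Psi_t$. The minimax theorem gives one rule with regret at most $r$ for every $P$. ∎

### B. Proof of Lemma 2

Put $I=I(\Theta;X_1)$ and $h_t=H(X_{t+1}|X^t)$. The sequence $h_t$ is nonincreasing, and $h_0-h_t\le I$. Therefore some $t\in\{0,m,\dots,(J-1)m\}$ has $h_t-h_{t+m}\le I/J$.

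Given $X^t$, compare the joint law of the next $m$ runs with the product of their identical marginals. The expected relative entropy is

$$mh_t-\sum_{i=0}^{m-1}h_{t+i}\le mI/J.$$

Pinsker's inequality and (3) give $\mathbb E\psi(\hat X^m)\le\Psi_t+\eta+\sqrt{mI/J}$. Finally, $\Psi_t\le\Psi_{(J-1)m}$. ∎

### C. Proof of Lemma 3

Put $t_0=R(q+1)w$. We construct times $t_0>t_1>\dots>t_R\ge0$ and lists $L_1,\dots,L_R\in\mathcal X^m$. Writing $Z_i=(L_1,\dots,L_i)$, we maintain three properties.

1. $X^{t_i}$ is exchangeable given $Z_i$.
2. For any fixed choice of one position in each of $L_1,\dots,L_i$, the chosen entries together with $X^{t_i}$ are distributed as $i+t_i$ runs of the source.
3. $I(Z_i;X^{t_i})\le2imI$.

They hold for $i=0$. Suppose they hold for $i-1$. By the chain rule and property 3, one of the $w$ integers

$$t_i\in[\,t_{i-1}-(q+1)w,\ t_{i-1}-qw)$$

satisfies

$$I(Z_{i-1};X_{t_i+1}|X^{t_i})\le2RmI/w\le I. \tag{7}$$

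By property 1, $(Z_{i-1},t_i,t_{i-1})$ is a hint. It has the required times and rate. Let $Q_i$ be its law, and let $L_i$ consist of $m$ independent draws from $Q_i$, made with fresh randomness.

The distribution $Q_i$ is a symmetric function of $X^{t_i}$, so property 1 persists. Each entry of $L_i$ has the same joint law with $(Z_{i-1},X^{t_i})$ as $X_{t_i+1}$ has, so property 2 persists. Conditional independence of the entries gives

$$I(L_i;X^{t_i}|Z_{i-1})\le m\,I(X_{t_i+1};X^{t_i}|Z_{i-1})\le m\,I(X_{t_i+1};X^{t_i},Z_{i-1})\le2mI.$$

The last step uses (7) and $I(X_{t_i+1};X^{t_i})\le I$. Property 3 follows from the chain rule.

Let $\hat L_i$ be the empirical distribution of $L_i$, and put $\bar L=R^{-1}\sum_i\hat L_i$. Draw $m$ positions uniformly with replacement from the $Rm$ positions in the lists. With probability at least $1-m^2/R$, they lie in different lists. Conditionally on any such positions, the entries are distributed as $X^m$, by property 2. Since $\mathbb E\psi(\hat X^m)\ge\Psi_\infty$, stability and convexity give

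$$\Psi_\infty-\frac{m^2}R\le\mathbb E\psi(\bar L)+\eta\le\frac1R\sum_{i=1}^R\mathbb E\psi(\hat L_i)+\eta.$$

Choose an $i$ whose term is at least the average, and take the $i$th hint. Its value is bounded by one more application of (3). ∎

### D. Proof of Lemma 4

Given $(Z,X^t)$, the simulated runs are independent of $X_{t+1},\dots,X_T$. The law of these later runs given $(U,X^t)$ is thus a mixture of exchangeable laws. It follows that $(U,t',T)$ is a hint for every $t'\in[t,t+w)$. By (2), its value is at least

$$\Psi(X_{t'+1}|U,X^t)=\Psi(X_{t+1}|U,X^t).$$

The chain rule, data processing, and conditional independence of the $U_i$ give

$$\sum_{t'=t}^{t+w-1}I(U;X_{t'+1}|X^{t'})\le I(U;Z|X^t)\le uy.$$

Some term is at most $uy/w$. ∎

### E. Proof of Theorem 1

We may assume $\varepsilon\le1/3$, since otherwise $r>1$. Put

$$\eta=3\varepsilon,\qquad m=\lceil n^2/\varepsilon\rceil,\qquad R=\lceil m^2/\eta\rceil.$$

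The system is $(m,\eta)$-stable by Lemma 1(a). Define $c_1=2$ and $A_1=2Rm/\eta$. With $q=k(k+1)/2$, define

$$c_{k+1}=q(c_k+1)+4,\qquad A_{k+1}=2(q+1)R\eta^{-3}A_k.$$

We prove by induction on $k$ that, for every $I\ge1$ and every source with information at most $I$,

$$\Psi_t\ge\Psi_\infty-c_k\eta\quad\text{for }t=\lfloor A_kI^{2/(k+1)}\rfloor. \tag{8}$$

For $k=1$, use Lemma 2 with $J=\lfloor mI/\eta^2\rfloor+1$. Here $(J-1)m\le A_1I$.

Assume (8) for $k$. Put

$$y=I^{k/(k+2)},\qquad w=\lceil A_k\eta^{-3}y^{2/k}\rceil,\qquad u=\lfloor A_k(y/\eta)^{2/(k+1)}\rfloor.$$

Then $y^{2/k}=I/y=I^{2/(k+2)}$, and so $w\ge2RmI/y\ge2Rm$. Since $2/k-2/(k+1)=1/q$,

$$u/w\le\eta^2y^{-1/q}\le1. \tag{9}$$

Lemma 3 gives a hint with rate at most $y$, value at least $\Psi_\infty-3\eta$, and $t+qw<T$.

Now consider any hint with rate at most $y$. By Markov's inequality, with probability at least $1-\eta$ over $X^t$, its simulated source has information at most $y/\eta$. On that event we apply (8) to the simulated source. Elsewhere we lose at most one. For $u$ simulated runs, this gives

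$$\Psi(X_{t+1}|U,X^t)\ge\text{value}-(c_k+1)\eta.$$

Lemma 4 therefore produces a new hint. Its value is lower by at most $(c_k+1)\eta$, the bound on its rate is multiplied by $u/w$, and its starting time advances by less than $w$.

Because $t+qw<T$, we can do this $q$ times. By (9), the final rate is at most $y(u/w)^q\le\eta^2$. By (4), the final starting time $t$ satisfies

$$\Psi_t\ge\Psi_\infty-3\eta-q(c_k+1)\eta-\eta=\Psi_\infty-c_{k+1}\eta.$$

Also $t\le R(q+1)w\le A_{k+1}I^{2/(k+2)}$. Monotonicity of $\Psi_t$ completes the induction.

The recurrence gives $c_k\le2(k!)^2$. Moreover, $A_1=O(n^6/\varepsilon^5)$ and $R\eta^{-3}=O(n^4/\varepsilon^6)$, so $A_k\le C_k(n/\varepsilon)^{6k}$. Taking $I=\max\{1,H(X_1)\}$ proves the statement about sources. Taking $I=\ell$ and using Lemma 1(b) proves the bound on $D$. ∎

### F. Proof of Lemma 5

(a) Layer $0$ has only one color. In a later layer, $x$ and $y$ clash in color $z$ exactly when $W_{xy}(z)\ne0$ or $W_{yx}(z)\ne0$. These polynomials have degree at most $2vh\le|\mathbb F|/2$. By the Schwartz–Zippel lemma, a nonzero one is nonzero on at least half of $\mathbb F^v$.

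(b) Let $x,x'$ clash at $p$, and let $y,y'$ clash at a coordinate $p'$ of the same color. In the square $(p,p')$, the states $x,x'$ supply both rows, with total parity $0$. The states $y,y'$ supply both columns, with total parity $1$. Hence the row entry and the column entry differ in some cell. Relabel the states so that $x$ and $y$ supply these two entries.

On the grid, (5) is the indicator of the cells where the row entry of $x$ differs from the column entry of $y$. Thus $W_{xy}\ne0$, and $x,y$ clash in layer $l+1$. For the last assertion, take the two pairs to be equal and recall that no state clashes with itself.

(c) Let $K_l$ be the number of colors in layer $l$. Let $e_l$ be the largest number of coordinates of one color owned by one user. Then $K_0=1$ and $e_0=b$. In the step from $l$ to $l+1$,

$$\Gamma\le4K_le_l^2,\qquad K_{l+1}=|\mathbb F|^v\le(16v)^v\,\Gamma,\qquad e_{l+1}\le2N|\mathbb F|^6.$$

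Inductively, $\Gamma$ is at most polynomial in $N$, so both $|\mathbb F|$ and $(16v)^v$ are $N^{o(1)}$. For $l\ge1$ it follows that

$$e_l\le N^{1+o(1)},\qquad K_l\le N^{2l-2+o(1)}.$$

In this step a state chooses at most $2N\Gamma\le2NK_{l+1}$ bits for the squares. It also chooses $2N$ masks, each determined by its $K_{l+1}$ values. Summing over the layers proves (c).

(d) Choose the layer-$0$ words independently and uniformly. Suppose that the $N$ states have been built through layer $l$ without a clash. Let $\theta$ be the union of their assignments in layer $l$, extended by zero.

Independently for each square $(p,p')$, choose $\xi$ uniformly and set

$$\xi'=\xi\oplus\theta(p)\theta(p').$$

All $N$ states use these bits whenever they need them. A row and a column can meet only in the cell $(\theta(p),\theta(p'))$, and there both entries equal $\xi$.

Consequently, for $x=x^{(i)}$ and $y=x^{(i')}$, the sum of the two products in (5) belongs to $\mathcal N$. Independently for each ordered pair $(i,i')$, including $i=i'$, choose $\mu_{x,i'}$ uniformly in $\mathcal N$. Then choose $\nu_{y,i}\in\mathcal N$ so that $W_{xy}=0$. These choices are permitted, and they produce no clash in layer $l+1$.

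Fix a set $E$ of users, and condition on all earlier choices of all users. In a given square, the users in $E$ may use both $\xi$ and $\xi'$. In that case their own assignments determine $\theta(p)\theta(p')$, and hence the law of the pair. Otherwise they use at most one of the two bits, and that bit is uniform.

The masks behave in the same way. If $i$ and $i'$ both belong to $E$, the law of $(\mu_{x,i'},\nu_{y,i})$ is determined by their earlier data. If only one belongs to $E$, its mask is uniform in $\mathcal N$.

Thus, at each step, the conditional law of the new data of $E$ depends only on the earlier data of $E$. The claimed independence follows by induction. ∎

### G. Proof of Lemma 6

The first inequality is convexity. For the second, we use the fingerprint method of [21]; a related sampling argument for cliques appears in [22].

Put $\gamma=n^{-1/2}$. Let $V(x)$ be the set of states that clash with $x$ in layer $l+1$. For $J\subseteq\{1,\dots,n\}$ with $|J|\le1/\gamma$, define

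$$T_J=\mathcal X\setminus\bigcup_{a\in J}V(X_a),\qquad T'_J=\{x\in T_J:\ P(T_J\cap V(x))<\gamma\}.$$

*Step 1: every set $G$ of sampled states with no clash in layer $l+1$ lies in some $T'_J$.* Start with $J=\emptyset$. While some $x\in G$ has $P(T_J\cap V(x))\ge\gamma$, add an index of $x$ to $J$. The set $G$ stays inside $T_J$, and each addition reduces $P(T_J)$ by at least $\gamma$. The procedure stops with $|J|\le1/\gamma$ and $G\subseteq T'_J$.

*Step 2: $P(T'_J)\le\omega_l(P)+4\sqrt\gamma$.* Give nonnegative weights to the pairs in $T'_J$ that clash in layer $l$, so that the total weight at each state $x$ is at most $P(x)$. Choose the weights to maximize their sum $\tau$. The states whose constraints are tight meet every such pair and have total probability at most $2\tau$. Removing them gives

$$P(T'_J)\le\omega_l(P)+2\tau.$$

By Lemma 5(a), pairs of total weight at least $\tau/2$ clash in one common color. By Lemma 5(b), any two of these pairs have a clash between them in layer $l+1$. Summing the products of their weights gives

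$$(\tau/2)^2\le\sum_{x\in T'_J}P(x)\,P(T'_J\cap V(x))\le\gamma.$$

Hence $\tau\le2\sqrt\gamma$.

*Step 3: sampling error.* There are at most $(n+1)^{1/\gamma}$ index sets $J$. Each $T'_J$ is independent of the runs with indices outside $J$. Hoeffding's lemma and the usual bound on a maximum of sub-Gaussian variables give

$$\mathbb E\max_J\big(\hat P_n(T'_J)-P(T'_J)\big)\le\frac1{\gamma n}+\sqrt{\frac{\ln(n+1)}{2\gamma n}}.$$

Together, the three steps bound $\mathbb E\omega_{l+1}(\hat P_n)-\omega_l(P)$ by $O(n^{-1/4}\sqrt{\ln(n+1)})=O(n^{-1/5})$. ∎

### H. Proof of Theorem 2

Use the forecaster

$$\hat\psi=\frac1{j+1}\Big(\frac12+\sum_{l=1}^j\omega_l(\hat P_n)\Big).$$

By Lemma 6, equation (6), and $0\le\omega_l\le1$,

$$(j+1)\psi(P)-1\le\sum_{l=1}^j\mathbb E\,\omega_l(\hat P_n)\le(j+1)\psi(P)+jC'n^{-1/5}.$$

The absolute bias of $\hat\psi$ is therefore at most $1/(2j+2)+C'n^{-1/5}$. Changing one run changes $\hat\psi$ by at most $1/n$, so its variance is at most $1/n$ by the Efron–Stein inequality. This proves the bound on $F$.

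Next, choose $b$ with $2^{-b}<1-r$. Let $P$ be uniform on the random states of Lemma 5(d). Then $\psi(P)=1$.

After $t$ runs, the next state belongs to an unseen user with probability at least $1-t/N$. Condition on the users of all $t+1$ runs, with the last user unseen. By Lemma 5(d), that user's layer-$0$ word is uniform and independent of the chosen allocation.

By Lemma 5(b), two states of one user with different layer-$0$ words clash in every layer. Each $B_l$ therefore accepts states with at most one such word. The expected reward of any rule is thus at most $t/N+2^{-b}$, and

$$D(r)\ge(1-r-2^{-b})N. \tag{10}$$

By Lemma 5(c), we can take $N=\ell^{1/(2j-1)-o(1)}$. ∎

### I. Proof of Theorem 3

*Lower bounds.* Suppose $r<(2j+2)\varepsilon$. Choose $\lambda$ with

$$r<\lambda<\min\{1,(2j+2)\varepsilon\}.$$

Apply Theorem 2 with regret $r/\lambda$, and multiply all rewards by $\lambda$. The resulting systems have bounded $F(\varepsilon)$, so $\alpha\ge1/(2j-1)$.

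If $r<2\varepsilon$, do the same with $j=0$, using only layer $0$. The constant forecast $\lambda/2$ has error at most $\varepsilon$. The bound (10) still applies, and now $|\mathcal X|=2^bN$. The design cost is exponential in $\ell$, so $\alpha=\infty$.

*Upper bounds.* The last row is Theorem 1. If $r>2\varepsilon$, Lemmas 1 and 2 give $D(r)=O(\ell)$ for fixed $n$, so $\alpha\le1$.

Finally, suppose $r>4\varepsilon$, and fix $n\ge1$. Put

$$\delta=(r-4\varepsilon)/5,\quad m=\lceil n^2/\delta\rceil,\quad\eta=2\varepsilon+\delta,\quad R=\lceil m^2/\delta\rceil.$$

For any source and any $w\ge2Rm$, Lemma 3 with $q=1$ gives a hint with rate at most $y=2Rm\ell/w$ and

$$\mathbb E\psi(\hat Q_m)\ge\Psi_\infty-\eta-\delta.$$

Apply Lemma 2 to its simulated sources, with $J=\lfloor my/\delta^2\rfloor+1$ and $u=(J-1)m$. Averaging over $X^t$ and using concavity of the square root gives

$$\Psi(X_{t+1}|U,X^t)\ge\Psi_\infty-2\eta-2\delta.$$

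Lemma 4 gives a hint with at least this value and with rate at most

$$\frac{uy}w\le\frac{4R^2m^4\ell^2}{\delta^2w^3}.$$

This rate is at most $\delta^2$ for a suitable $w=O(\ell^{2/3})$. By (4),

$$\Psi_{2Rw}\ge\Psi_\infty-2\eta-3\delta=\Psi_\infty-r.$$

Lemma 1(b) gives $D(r)=O(\ell^{2/3})$. ∎

### J. Proof of Theorem 4

(a) One direction follows from (1). For the other, fix $r\in(0,1)$ and $k$, and apply Theorem 1 with $\varepsilon=r/(6(k!)^2)$. This gives $D_\ell(r)\le\ell^{2/(k+1)+o(1)}$, and $k$ is arbitrary.

(b) Necessity follows from (a). Conversely, suppose $g(\ell)=\ell^{o(1)}$. By Theorem 2, there are integers $\ell_1<\ell_2<\cdots$ such that the systems with parameter $j$ satisfy $D(r)\ge g(\ell)$ for all $\ell\ge\ell_j$. Use parameter $j$ when $\ell_j\le\ell<\ell_{j+1}$, and use arbitrary systems for $\ell<\ell_1$.

Fix $\varepsilon\in(0,1)$. All but finitely many members have $1/(2j+2)\le\varepsilon/2$, and hence $F_\ell(\varepsilon)\le C(2/\varepsilon)^5$. Each remaining member has finite forecasting cost, because its state set is finite. ∎

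### K. Proof of Corollary 1

We may assume $r<1$, since otherwise $D(r)=0$. Take $k=\lceil4/d\rceil-1$, so that $2/(k+1)\le d/2$ and $k<4/d$. Put $\varepsilon=r/(6(k!)^2)$ and $n=\max\{1,F(\varepsilon)\}$. Theorem 1 gives

$$\ell^{d/2}\le C_k(n/\varepsilon)^{6k}.$$

Hence $n\ge c\,\ell^{d/(12k)}\ge c\,\ell^{d^2/48}$. For large $\ell$ this exceeds one, so $n=F(\varepsilon)$. ∎
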